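# On the Exact Error Tolerance of Reliable and Refutable Nonconstructive Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study identification of functions with a numerical help x that may be wrong by up to E(x). Kucevalovs asked whether one machine can both tolerate such errors and refute the functions outside its class. We give a class of recursive functions that is not BC-identifiable in any Gödel numbering, but is finitely identifiable with help whenever x − E(x) is bounded below by a recursive order (a nondecreasing unbounded function). Non-members are refuted with every help, and the help grows more slowly than every recursive order. We then determine all E for which some class outside BC is finitely identifiable with errors E, each non-member being refuted once the help is advanced enough. The condition is that x − E(x) ≥ b(x) infinitely often for some order b. This order is arbitrary for arbitrary numberings, limit recursive for computable numberings, and recursive for Gödel numberings.

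**Keywords and phrases** inductive inference, reliability, refutability, nonconstructive computation, erroneous help

## 1 Introduction

In Gold's model [7], an inductive inference machine (IIM) reads the graph of a function and looks for a program that computes it. Nothing is demanded on functions outside the target class. Reliable identification (Blum and Blum [2], Minicozzi [14]) and refutable identification (Mukouchi and Arikawa [15]; see Jain et al. [8] for recursive functions) add such demands.

In nonconstructive identification the IIM also receives a help which need not be computable. Freivalds and Wiehagen [5] used an upper bound on the least program as help. Freivalds and Zeugmann [6] measured the help needed for recursive functions and showed that very slowly growing amounts suffice in the limit. Jain, Stephan and Zeugmann [9] treated languages, and [12] compares help with probabilistic and frequency methods. As far as we know, these papers do not address errors in the help.

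Such errors were considered by Kucevalovs [11], whose work is the closest to ours. His Theorem 3 gives a class of non-recursive functions, in a non-computable numbering, that cannot be identified without help. One machine identifies the class finitely from a help whose error grows more slowly than every recursive order. Another machine identifies it refutably from an infinite, error-free help. He left open whether the two properties can be combined, and whether tolerating a wrong help differs from refuting it.

We strengthen this theorem in two steps. Theorem 3 below obtains both properties with a single machine, for recursive functions and in every Gödel numbering. The help is finite and grows more slowly than every recursive order, while the error on a help x may be as large as x − log log x. Theorem 4 gives the exact range of tolerable errors for each of three kinds of numberings. At the threshold for Gödel numberings, the help needed to refute a non-member may depend on that non-member, and Theorem 7 shows that refutation cannot always be made independent of the help there. Theorems 8 and 9 describe the resulting inferring power classes in two ranges of errors and separate tolerating a wrong help from refuting it.

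## 2 Preliminaries

For recursion theory we follow Rogers [16]. We write $N=\{0,1,\dots\}$, $R$ for the class of total recursive functions, and $K$ for the halting set. The $K$-recursive functions are the limit recursive ones. The objects to be identified or refuted are total functions $f:N\to N$, and $f[x]=\langle f(0),\dots,f(x-1)\rangle$. "Almost all" means all but finitely many.

An *order* is a nondecreasing unbounded function $N\to N$. An order $p$ is *slow* if, for each recursive order $h$, we have $p(n)<h(n)$ for almost all $n$. If $C$ denotes Kolmogorov complexity, then $\mu(x)=\min\{C(y): y\ge x\}$ is a $K$-recursive slow order [13].

A *numbering* is any sequence $\psi=\psi_0,\psi_1,\dots$ of partial functions. It is *computable* if $\psi_i(x)$ is partial recursive in $(i,x)$. When a class $U$ is considered in $\psi$, every member of $U$ is assumed to have a $\psi$-index, and $U_n=U\cap\{\psi_0,\dots,\psi_n\}$. We fix a Gödel numbering $\varphi$. Any two Gödel numberings can be translated into each other recursively, so the choice matters only for the amount of help.

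An IIM is an algorithm that reads $f(0),f(1),\dots$ and outputs conjectures. It

- *BC-identifies* $f$ if it outputs an infinite sequence of conjectures, almost all of which are indices of $f$;
- *EX-identifies* $f$ if, in addition, the sequence is eventually constant;
- *FIN-identifies* $f$ if, in addition, the sequence is constant;
- *refutes* $f$ if, possibly after some conjectures, it outputs # and stops.

It identifies a class if it identifies every member. A class identified by an IIM without help is *constructively* identifiable.

Let $M_e(f[x])$ be the last conjecture that the $e$-th IIM produces from $f[x]$ within $x$ steps, or 0 if there is none. These functions are total and uniformly recursive. We say that $M_e$ *fails* on $f$ if, for infinitely many $x$, $M_e(f[x])$ is not an index of $f$. If every $M_e$ fails on some member of $U$, then $U$ is not constructively BC-identifiable.

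A class is $\Sigma^0_2$ if it is the union of classes $P_0\subseteq P_1\subseteq\cdots$ such that $f\notin P_k$ is semidecidable from $k$ and the graph of $f$.

## 3 Nonconstructive identification

We use the F-nonconstructivity of [11], abbreviated NK. The IIM receives a number, the *help*, together with the graph. Below, $X$ is one of FIN, EX, BC.

▶ **Definition 1** ([11])**.** An IIM *NK-$X$-identifies* $U$ in $\psi$ with amount of nonconstructivity $p$ if for every $n$ there is a help $m\le p(n)$ with which it $X$-identifies all members of $U_n$.

## 4 Application of reliability and refutability

Let $E:N\to N$ be any function, recursive or not. The *window* of $x$ is the interval

$$\Delta(x)=\{y\in N: |y-x|\le E(x)\}.$$

A *help sequence* is any sequence $m_0<m_1<\cdots$. Relative to a help sequence, a statement holds *for late helps* if, for almost all $j$, it holds for every help $y\in\Delta(m_j)$.

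▶ **Definition 2.** A class $U$ is identifiable in $\psi$ in one of the following senses if there are an IIM and a help sequence with the stated property.

1. $\mathrm{Rel}_E$-NK-$X$: each $f\in U$ is $X$-identified for late helps.
2. $\mathrm{Rel}_E$-NK-Ref-$X$: property 1 holds, and each total $f\notin U$ is refuted for late helps.
3. $\mathrm{Ref}_E$-NK-$X$: each $f\in U$ is $X$-identified with help $m_j$ for almost all $j$, and is either $X$-identified or refuted for late helps.

In 2, the refutation is *unconditional* if, with every help $y\in N$, the IIM refutes exactly the functions outside $U$. In 1 and 2, the *amount* is $p$ if for every $n$ there is $j$ with $m_j\le p(n)$ such that every help in $\bigcup_{k\ge j}\Delta(m_k)$ serves to identify all of $U_n$.

Since $U_n$ is finite, a tail of the help sequence serves all its members. Thus property 1 implies Definition 1, with a whole window in place of a single help.

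In [11, Definition 2] the $j$-th help is biased by $E'(j)$, where $E'$ tends to infinity. We measure the error against the help itself, because thinning out a sequence changes the positions of its terms. Indeed, suppose that property 1 holds for one $E$ tending to infinity. Given any $E'$ and $n$, pass to a subsequence of a tail serving $U_n$ such that $E(m_j)\ge E'(j)$. This gives the reliability of [11] for every $E'$.

In the construction of [11], the error on a help $x$ is at most $\mu(x)/2$. Property 2 corresponds to the situation R-NK-R-$X$ that was left open there.

## 5 Results

▶ **Theorem 3.** *There is a class $U^*\subseteq R$ such that the following hold in every Gödel numbering.*

1. *$U^*$ is not constructively BC-identifiable.*
2. *If $b$ is a recursive order and $x-E(x)\ge b(x)$ for almost all $x$, then $U^*$ is $\mathrm{Rel}_E$-NK-Ref-FIN-identifiable, with unconditional refutation and with a slow order as amount.*

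**Proof.** As in the non-union arguments of [1, 2], we extend a function by a constant until a machine predicts a value, and then contradict the prediction. Here two functions take turns doing this, so that at most one of them waits forever. Every change writes the current stage number into the function, which makes refutation possible.

*The construction.* Put

$$\gamma_s(k)=k+\max\bigl(\{0\}\cup\{\varphi_j(x): j,x\le k \text{ and } \varphi_j(x)\text{ halts within } s\text{ steps}\}\bigr)$$

and $\gamma(k)=\lim_s\gamma_s(k)$. Then $\gamma$ is an order, and every recursive function is at most $\gamma$ on almost all arguments.

For each $e$ we maintain two eventually constant functions $g_{2e},g_{2e+1}$ and a marker $\ell$. One of the indices $2e,2e+1$ is *active*. To *raise $g_i$ from $x$* at stage $s$ means to set $g_i(z)=s$ for all $z\ge x$.

At stage 0, let $g_i(0)=i$ and $g_i(x)=0$ for $x\ge1$. Let $\ell=2e+2$, and let $2e$ be active. At stage $s\ge1$, with $i$ the active index, do the following.

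- **(A)** If for some $j\le\gamma_s(\ell)$ the computation $\varphi_j(\ell)$ halts within $s$ steps with value $g_i(\ell)$, raise $g_i$ from $\ell$.
- **(B)** Otherwise, look for the least $x$ with $\ell\le x<s$ such that $\varphi_{M_e(g_i[x])}(x)$ halts within $s$ steps with value $g_i(x)$. If there is one, raise $g_i$ from $x$, set $\ell=s$, and make the other index active. This is a *swap*.

"Active at stage $s$" refers to the end of that stage, and is a decidable property.

Raising strictly increases the values it changes, and it affects only arguments at or beyond the marker. While $\ell$ stays fixed, (A) therefore applies at most $\gamma(\ell)+1$ times. So either there are finitely many changes altogether, or there are infinitely many swaps and $\ell\to\infty$. In both cases $g_i$ has a pointwise limit $f_i$, with $f_i(0)=i$. Define

$$U^*=\{f_i:i\in N\},\qquad Q=\{i: i\text{ is active at almost all stages}\}.$$

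We need five properties.

**(P1)** *The relation $f_i(x)\ne w$ is r.e.* For $x\ge1$, the value $f_i(x)$ is the last stage at which $g_i(x)$ changed, or 0 if it never changed. Hence $f_i(x)=w$ iff $g_i(x)=w$ at all stages $s\ge w$.

**(P2)** *There is a recursive $\pi$ with $\varphi_{\pi(i)}=f_i$ for all $i\notin Q$.* If $i$ is inactive at stage $s$, then $g_i$ is final on $[0,s]$, because a later swap activating $i$ puts the marker beyond $s$. On input $x$, the program $\pi(i)$ waits for a stage $s\ge x$ at which $i$ is inactive and outputs the current $g_i(x)$.

**(P3)** *For $i\in Q$ there is $\ell_i>i$ such that $f_i$ is constant from $\ell_i$ on and has no $\varphi$-index $j\le\gamma(\ell_i)$.* Take the final marker. No raising starts beyond it, and (A) eventually ceases to apply.

**(P4)** *If neither $2e$ nor $2e+1$ is in $Q$, then $f_{2e}$ and $f_{2e+1}$ are unbounded and $M_e$ fails on both.* In this case there are infinitely many swaps. Suppose that a swap at stage $s$ deactivates $i$, using the argument $x$. Then $g_i$ is final on $[0,s]$, so

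$$\varphi_{M_e(f_i[x])}(x)<s=f_i(x).$$

For each of the two indices, this happens with arbitrarily large $x$ and $s$.

**(P5)** *If $i\in\{2e,2e+1\}\cap Q$, then $M_e$ fails on $f_i$.* If $\varphi_{M_e(f_i[x])}(x)=f_i(x)$ for some $x\ge\ell_i$, then (B) would cause another swap.

By (P2) and (P3), $U^*\subseteq R$. Part 1 follows from (P4) and (P5).

*The machine.* By the *membership test* on $f$ we mean the search for an $x$ with $f_{f(0)}(x)\neq f(x)$. By (P1) this search is effective, and it succeeds exactly when $f\notin U^*$. Let $\mathrm{cut}(f,k)$ be an index of $x\mapsto f(\min(x,k))$, computed from $f[k+1]$.

Choose $c_0$ such that $x-E(x)\ge b(x)$ for all $x\ge c_0$. Let $c_{a+1}$ be the least $x>c_a$ with $b(x)>2c_a$, and let $\delta(y)$ be the least $a$ with $y\le2c_a$. Both $a\mapsto c_a$ and $\delta$ are recursive. Since $\Delta(c_a)\subseteq[b(c_a),2c_a]$, we have

$$\delta(y)=a\quad\text{for all } y\in\Delta(c_a). \tag{1}$$

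Number the binary strings by length and then lexicographically. Given $f$ and $y$, the machine computes $i=f(0)$, the string $\tau$ with number $\delta(y)$, and its length $k$. If $i<k$ and $\tau(i)=1$, it conjectures $\mathrm{cut}(f,k)$. Otherwise it conjectures $\pi(i)$. It translates the conjecture into the given Gödel numbering $\psi$ and keeps repeating it while running the membership test. If the test succeeds, it outputs #. Thus refutation is unconditional.

Let $a_k$ be the number of the string formed by the first $k$ values of the characteristic function of $Q$, and put $m_k=c_{a_k}$. This is a help sequence, and $m_k\le r(k)$ for the recursive order $r(k)=c_{2^{k+1}}$. By (1), (P2) and (P3), every help in $\Delta(m_k)$ serves all $f_i$ with $i\notin Q$, and all $f_i$ with $i\in Q$ and $\ell_i\le k$.

*The amount.* Choose a strictly increasing recursive $t$ such that each of $\psi_0,\dots,\psi_n$ has a $\varphi$-index at most $t(n)$. Put

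$$\kappa(n)=\min\{k:\gamma(k)\ge t(n)\},\qquad p(n)=r(\kappa(n)).$$

Both functions are orders. If $i\in Q$ and $f_i\in U^*_n$, then $\gamma(\ell_i)<t(n)$ by (P3), so $\ell_i<\kappa(n)$. Hence the amount is $p$.

Let $h$ be a recursive order, and let $v(k)$ be the least $n$ with $h(n)>r(k+1)$. Then $\gamma(k)\ge t(v(k))$ for almost all $k$. For large $n$ and $k=\kappa(n)-1$ we obtain $t(n)>\gamma(k)\ge t(v(k))$. Therefore $n>v(k)$ and $h(n)>r(k+1)=p(n)$. So $p$ is slow. ■

We now determine how large the error can be. Call $U$ an *$E$-witness* in $\psi$ if, in $\psi$, it is $\mathrm{Rel}_E$-NK-Ref-FIN-identifiable but not constructively BC-identifiable.

▶ **Theorem 4.** *Let $E:N\to N$ be arbitrary.*

- *(a) Some numbering has an $E$-witness iff $x-E(x)$ is unbounded above.*
- *(b) Some computable numbering has an $E$-witness iff there is a $K$-recursive order $b$ with $x-E(x)\ge b(x)$ for infinitely many $x$.*
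- *(c) A given Gödel numbering has an $E$-witness iff there is a recursive order $b$ with $x-E(x)\ge b(x)$ for infinitely many $x$.*

*All three conditions remain necessary if refutation of non-members is not required. In (a) and (b) the witness can be the class of constant functions, with unconditional refutation. In (c) it can be a subclass of $U^*$.*

The proof uses two lemmas.

▶ **Lemma 5.** *For every oracle $A$ the following are equivalent.*

1. *Some $A$-recursive order $b$ satisfies $x-E(x)\ge b(x)$ for infinitely many $x$.*
2. *Some infinite $A$-r.e. set is disjoint from $\Delta(x)$ for infinitely many $x$.*
3. *Some $A$-recursive order $\rho$ is constant on $\Delta(x)$ for infinitely many $x$.*

**Proof.** Assume 1. Let $t_0=0$ and $t_{k+1}=2u_k$, where $u_k$ is the least $u>t_k$ with $b(u)>t_k$. If $x-E(x)\ge b(x)$, then $\Delta(x)\subseteq[b(x),2x]$. If this window contains $t_k$, then $b(x)\le t_k$, so $x<u_k$ and $2x<t_{k+1}$. Thus it contains at most one of the numbers $t_k$. One of the sets $\{t_{2k}:k\in N\}$ and $\{t_{2k+1}:k\in N\}$ therefore satisfies 2.

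Assume 2, and take an infinite $A$-recursive subset $D$ of the given set. Then $\rho(y)=|D\cap[0,y]|$ satisfies 3.

Assume 3, and put $b(x)=\min\{y:\rho(y)=\rho(x)\}$. This is an $A$-recursive order. If $\rho$ is constant on $\Delta(x)$ and $b(x)>0$, then $b(x)-1\notin\Delta(x)$, so $x-E(x)\ge b(x)$. ■

For an IIM with help, let $q(f,y)$ be its first conjecture on $f$ with help $y$, if there is one. In a numbering $\psi$, define the disjoint sets

$$G_f=\{y: q(f,y)\text{ is defined and }\psi_{q(f,y)}=f\},$$

$$B_f=\{y: q(f,y)\text{ is defined and }\psi_{q(f,y)}(x)\downarrow\ne f(x)\text{ for some }x\}.$$

If $\psi$ is computable and $f\in R$, then $B_f$ is r.e. and the complement of $G_f$ is $K$-r.e. The next lemma uses the familiar amalgamation of programs [3, 5].

▶ **Lemma 6.** *Fix a Gödel numbering, an IIM with help, and a recursive set $D$. The class of all $f\in R$ for which $B_f\cap D$ is finite and $G_f\cap D\neq\varnothing$ is constructively BC-identifiable.*

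**Proof.** At time $s$, collect the conjectures $q(f,y)$ with $y\in D$ and $y\le s$ that appear within $s$ steps. Discard those seen within $s$ steps to contradict $f$ on $[0,s]$. Output a program that runs the remaining ones in parallel and returns the first value found. For large $s$, all conjectures coming from $B_f\cap D$ are discarded and a correct one is present. The output then computes $f$. ■

**Proof of Theorem 4.** *Necessity.* Let $U$ be $\mathrm{Rel}_E$-NK-FIN-identifiable in $\psi$, and suppose that the relevant condition fails. We show that $U$ is constructively BC-identifiable.

In (a), choose $c\in N$ with $x-E(x)\le c$ for all $x$. Then $c\in\Delta(x)$ for all $x\ge c$, so the fixed help $c$ serves the whole of $U$.

In (b) and (c) we have $U\subseteq R$. For $f\in U$, the set $G_f$ contains $\Delta(m_j)$ for almost all $j$.

In (b), Lemma 5 with $A=K$ shows that $G_f$ is cofinite. At time $s$, output $q(f,y)$ for the largest $y\le s$ whose first conjecture appears within $s$ steps, or 0 if there is none. These $y$ tend to infinity, so almost all outputs are correct.

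In (c), Lemma 5 with $A=\varnothing$ shows that $B_f$ is finite. Apply Lemma 6 with $D=N$.

*Sufficiency in (a) and (b).* We first find a set $H$ that contains $\Delta(x)$ for infinitely many $x$ but has no infinite r.e. subset. In (b) it will be $K$-recursive.

In (a), list the infinite r.e. sets. Choose $z_k$ in the $k$-th set, above all windows chosen so far, and then choose $x_k$ with $x_k-E(x_k)>z_k$. The set $H=\bigcup_k\Delta(x_k)$ omits every $z_k$.

In (b), take a $K$-recursive $\rho$ from Lemma 5. Using $K$, colour $N$ with 0 and 1 as follows. At step $2e+a$, where $a\in\{0,1\}$, let $u$ be the least uncoloured number. Ask whether the $e$-th r.e. set has an element $y$ with $\rho(y)\ge u$. The oracle can answer this, since the condition says that $y$ is at least a bound computable from $K$. If there is such a $y$, find one and give colour $a$ to all of $[u,\rho(y)]$. Otherwise give colour $a$ to $u$.

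The sets $H_a=\{y:\rho(y)\text{ has colour }a\}$ are $K$-recursive and complementary, and every infinite r.e. set meets both. Each window on which $\rho$ is constant lies inside one of them. So one of them can be taken as $H$.

Now let $\bar e$ be the constant function with value $e$, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection. Put

$$S_e=\{y: M_e(\bar e[x])=\langle e,y\rangle\text{ for some }x\},\qquad 
L_e=\begin{cases}H\setminus S_e,& S_e\text{ finite},\\ H,&\text{otherwise.}\end{cases}$$

Let $\psi_{\langle e,y\rangle}$ be $\bar e$ if $y\in L_e$, and a non-total function otherwise.

In (b), this numbering can be made computable. The relation "$S_e$ is finite and $y\in S_e$" is $\Sigma^0_2$, so $y\in L_e$ has the form $\forall x\exists s\,P(e,y,x,s)$ with $P$ recursive. Let $\psi_{\langle e,y\rangle}(x)$ search for such an $s$ and then output $e$.

Suppose that $M_e$ does not fail on $\bar e$ in $\psi$. Then almost all its outputs have the form $\langle e,y\rangle$ with $y\in L_e\cap S_e$. If $S_e$ is finite, this intersection is empty. If $S_e$ is infinite, almost all of this r.e. set lies in $H$. Both cases are impossible, so the constants are not constructively BC-identifiable in $\psi$.

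With help $y$, let the IIM repeat $\langle f(0),y\rangle$, and refute as soon as it sees that $f$ is not constant. Let the $m_j$ enumerate, in increasing order, those $x$ with $\Delta(x)\subseteq H$. Windows are intervals and $H$ has an infinite complement, so $\min\Delta(m_j)\to\infty$. Hence late helps lie in $L_e$, and $\bar e$ is identified.

*Sufficiency in (c).* Work in $\varphi$. By Lemma 5 there are a recursive order $\rho$ and an infinite set $Y$ such that $\rho$ is constant on $\Delta(x)$ for all $x\in Y$. We have no control over $Y$, so we do not try to encode a chosen message as in (1). Instead we adapt the class to the information that $Y$ happens to carry. Reading information from limits along a thin set is an idea from the study of cohesive sets [10], and the use of such information was suggested by learning with finitely many oracle queries [4].

Return to the construction in Theorem 3. Thin out $Y$ once for each $e$ and take a diagonal sequence. This gives $m_0<m_1<\cdots$ in $Y$ such that, for each $e$, the same one of $2e,2e+1$ is active at stage $\rho(m_j)$ for almost all $j$. Put

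$$I=\{i: i\text{ is inactive at stage }\rho(m_j)\text{ for almost all }j\},\qquad U=\{f_i:i\in I\cup Q\}. \tag{2}$$

If one of $2e,2e+1$ is in $Q$, then $M_e$ fails on a member of $U$ by (P5). Otherwise it does so by (P4), since one of the two indices is in $I$. Thus $U$ is not constructively BC-identifiable.

Given $f$ and a help $y$, our IIM puts $i=f(0)$ and runs the membership test, refuting if the test succeeds. Meanwhile it acts as follows.

1. If $i$ is inactive at stage $\rho(y)$, it repeats $\pi(i)$.
2. If $i$ is active at stage $\rho(y)$, it repeats $\mathrm{cut}(f,y)$, and refutes if it finds $x>y$ with $f(x)\ne f(y)$.

Every $f\notin U^*$ is refuted. For $f=f_i$ there are three cases.

- If $i\in Q$, then all sufficiently large helps lead to rule 2, which identifies $f_i$ by (P3).
- If $i\in I$, then $i\notin Q$, because $\rho(m_j)\to\infty$. Late helps lead to rule 1, which identifies $f_i$ by (P2).
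- If $i\notin I\cup Q$, then late helps lead to rule 2. Since $i$ is active at infinitely many stages, its partner is not in $Q$ either. By (P4), $f_i$ is unbounded, so it is refuted.

Hence $U$ is an $E$-witness. ■

The three conditions are different. The error

$$E_\mu(x)=\max(0,\,x-\mu(x))$$

satisfies (b) but not (c). Replacing $\mu$ by an order that is eventually below each of the countably many $K$-recursive orders gives an error satisfying (a) but not (b).

The witness in (c) depends on $E$, and its refutation depends on the help. Neither dependence can be removed in general.

▶ **Theorem 7.** *Fix a Gödel numbering and a countable family $\mathcal V$ of subclasses of $R$, none of them constructively BC-identifiable. There is an $E$, tending to infinity and satisfying condition (c), for which no member of $\mathcal V$ is $\mathrm{Rel}_E$-NK-FIN-identifiable. In particular, for some such $E$ there is no $E$-witness with unconditional refutation.*

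**Proof.** We may assume $\mathcal V\ne\varnothing$. List all pairs consisting of an IIM with help and a class $U\in\mathcal V$. We build infinite recursive sets $N=D_0\supseteq D_1\supseteq\cdots$.

For the $k$-th pair, Lemma 6 gives $f\in U$ such that $B_f\cap D_k$ is infinite or $G_f\cap D_k=\varnothing$. In the first case let $D_{k+1}$ be an infinite recursive subset of $B_f\cap D_k$. Otherwise let $D_{k+1}=D_k$. In both cases $G_f\cap D_{k+1}=\varnothing$.

Choose $Y=\{x_0<x_1<\cdots\}$ with $x_k\in D_k$. Put $E(x)=\lfloor x/2\rfloor$ on $Y$ and $E(x)=x$ elsewhere. Then $E$ tends to infinity and satisfies (c).

Suppose that the $k$-th pair succeeds with a help sequence $(m_j)$. If infinitely many $m_j$ are outside $Y$, then 0 lies in infinitely many of their windows. The fixed help 0 then serves all of $U$, which is impossible. So almost all $m_j$ are in $Y$, and hence almost all are in $D_{k+1}$. They are then outside $G_f$ for the function $f$ chosen above, a contradiction.

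For the last assertion, a class with unconditional refutation is determined by its machine. So there are only countably many such classes, and we let $\mathcal V$ consist of those subclasses of $R$ among them that are not constructively BC-identifiable. ■

Next we describe the inferring power in two ranges of errors.

▶ **Theorem 8.** *Fix a Gödel numbering and a class $U\subseteq R$.*

1. *Suppose that $x-E(x)\ge b(x)$ for some recursive order $b$ and almost all $x$. Then $U$ is $\mathrm{Rel}_E$-NK-Ref-FIN-identifiable, and every help in every window $\Delta(m_j)$ can be made to refute all non-members.*
2. *Suppose that $E$ satisfies condition (a) but not condition (c). Then $U$ is identifiable exactly in the following cases, where "$U\in BC$" means that $U$ is constructively BC-identifiable.*

| | $\mathrm{Rel}_E$-NK-$X$ | $\mathrm{Rel}_E$-NK-Ref-$X$ |
|---|---|---|
| $X=$ FIN | $U\in BC$ | $U\in BC$ and $U$ is $\Sigma^0_2$ |
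| $X=$ EX or BC | always | $U$ is $\Sigma^0_2$ |

**Proof.** For part 1, let $a_n$ encode $n$ together with a list containing one index for each member of $U_n$. As help sequence take an increasing subsequence of $(c_{a_n})$.

The IIM recovers the list by (1) and discards a program whenever it is seen to contradict $f$. While exactly one program remains, it repeats that program. When none remains, it refutes. The listed functions are total and distinct, so the members of $U_n$ are identified and all other functions are refuted.

For part 2, choose a help sequence with $m_j-E(m_j)\to\infty$. It then suffices to succeed on each $f$ with almost all helps $y$.

If the $e$-th IIM BC-identifies $U$, then repeating $M_e(f[y])$ achieves this for FIN. The converse was proved in Theorem 4. For EX, and hence for BC, we use the theorem of Freivalds and Wiehagen [5]: one IIM EX-identifies every $f\in R$ from any upper bound on its least index. This proves the first column.

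Suppose that $U=\bigcup_kP_k$ is $\Sigma^0_2$. Let the IIM additionally refute when it discovers that $f\notin P_y$. Then non-members are refuted with every help, and each member with only finitely many helps.

Conversely, suppose that $U$ is $\mathrm{Rel}_E$-NK-Ref-$X$-identifiable. For $f\in U$, the helps with which $f$ is refuted form an r.e. set that misses $\Delta(m_j)$ for almost all $j$. By Lemma 5 this set is finite. For $f\notin U$ the corresponding set contains almost all $m_j$. Hence $U$ is the union of the classes

$$P_k=\{f:\text{no help }y\ge k\text{ leads to a refutation of }f\},$$

and so it is $\Sigma^0_2$. ■

Finally, a machine that may refute a wrong help can cope with larger errors than one that must tolerate it.

▶ **Theorem 9.** *In a Gödel numbering, there is a $\mathrm{Ref}_E$-NK-FIN-identifiable class that is not constructively BC-identifiable iff $x-E(x)$ is unbounded above. In particular, for $E=E_\mu$, the inferring power of $\mathrm{Ref}_E$-NK-FIN strictly exceeds that of $\mathrm{Rel}_E$-NK-FIN.*

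**Proof.** Suppose that $x-E(x)\to\infty$ along an infinite set $Y$. Take $\rho(y)=y$, and choose the help sequence in $Y$, the class (2) and the IIM as in the proof of Theorem 4(c). That proof shows that $U$ is not constructively BC-identifiable, and that each member is identified with the exact help $m_j$ for almost all $j$.

If $i\in Q$, then $f_i$ is identified with all sufficiently large helps, and so for late helps. If $i\notin Q$, then rule 1 identifies $f_i$, while rule 2 either identifies or refutes it. Thus $U$ is $\mathrm{Ref}_E$-NK-FIN-identifiable.

Conversely, let $c\in N$ satisfy $x-E(x)\le c$ for all $x$, and let $U$ be $\mathrm{Ref}_E$-NK-FIN-identifiable. Every $y\ge c$ lies in $\Delta(m_j)$ for almost all $j$. So on each $f\in U$, every help $y\ge c$ leads to identification or refutation, and some such help leads to identification. Simulate the helps $c,c+1,\dots$ in turn, copying the conjectures and moving to the next help at each refutation. This EX-identifies $U$ without help.

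The last assertion follows from Theorem 4, since $E_\mu$ violates condition (c) and property 1 of Definition 2 implies property 3. ■

## 6 Conclusions and future work

Tolerance of a wrong help and refutation of non-members can be achieved by one machine, for a class of recursive functions outside BC and in every Gödel numbering. This settles the R-NK-R-$X$ question of [11] for FIN, and hence for EX and BC. Theorem 4 gives the exact limit on the error under which finite identification with help can exceed BC, and this limit depends on how effective the numbering is. Theorem 9 separates the two ways of treating a wrong help.

We have not described all identifiable classes when $x-E(x)$ reaches some recursive order infinitely often but no recursive order almost everywhere. Theorem 7 shows that the answer is sensitive to where this happens. It also remains to find the exact condition on $E$ for unconditional refutation in Gödel numberings, and to treat the other types of nonconstructivity mentioned in [11].
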